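\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\Dm}{D_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Zero-rate Criterion for Optimal Reconstructions with Lower Semi-continuous Distortion on Polish Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the distortions on Polish alphabets, lower semi-continuous in at least one of their two variables, for which every source has a closed rate-distortion region. This happens if and only if, for every source, a single reproduction letter achieves the distortion at which the rate drops to zero. For bounded distortions, and for powers of a metric, the condition says simply that every source has a centroid. It yields optimal test channels at all finite rates and optimal reconstruction distributions at all slopes, without compactness, local compactness or coercivity. When it holds, a second zero-rate condition characterizes the tightness of asymptotically optimal output laws for all sources. The existence theorems of Zou, Fan, Gao and Wang follow as special cases, their coercive theorem without local compactness. A counterexample shows that the characterization fails for general Borel distortions.
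\end{abstract}

\section{Introduction}
\label{sec:intro}

Rate-distortion theory measures how much information about a source must be retained to reproduce it with a given accuracy \cite{berger,gray}. For a source $X\sim\mu$ and a distortion function $\rho(x,y)$, the answer is
\begin{equation}
R_\mu(D)=\inf\{I(X;Y):\ \E\rho(X,Y)\le D\},
\label{eq:RD}
\end{equation}
the infimum running over all test channels from $X$ to $Y$. Optimality conditions and structural results usually begin with a minimizer in \eqref{eq:RD}. On infinite alphabets there may be none.

Csisz\'ar \cite{csiszar74} proved existence for compact reproduction alphabets. Engh \cite{engh} treats compact alphabets with semi-continuous payoffs in the language of rational inattention. Rezaei \emph{et al.} \cite{rezaei} handled noncompact alphabets through a compactified relaxation, and Mao \emph{et al.} \cite{mao} covered powers of the Euclidean norm.

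The closest work is that of Zou, Fan, Gao and Wang \cite{zou}, who consider distortions that are lower semi-continuous in $y$ on a locally compact Polish alphabet. They obtain an optimal reconstruction distribution in two cases. In the first, $\rho$ is bounded and the point at infinity is dominated by an actual letter \cite[Theorem~2]{zou}. In the second, $\rho(x,\cdot)$ has compact sublevel sets, and they also prove that minimizing sequences are tight \cite[Theorem~4]{zou}. For the related problem of quantization in Banach spaces, Graf, Luschgy and Pag\`es \cite{glp} derived existence from an intersection property of balls. All these conditions are sufficient ones, and each supplies some form of compactness in the reproduction alphabet.

In this paper we replace them by a condition that is necessary as well as sufficient. Let both alphabets be Polish, and let $\rho$ be Borel and lower semi-continuous in either variable. Theorem~\ref{thm:main} states that \emph{the rate-distortion region of every source is closed if and only if, for every source, the zero-rate endpoint of the curve is achieved by one letter}. For bounded distortions and powers of a metric, one only has to check that $y\mapsto\E\rho(X,y)$ has a minimizer for every law of $X$. Under the same zero-rate condition, Theorem~\ref{thm:tight} gives an analogous equivalence for tightness. Together they contain both theorems of \cite{zou}, and show that local compactness can be deleted from the second. Table~\ref{tab:comparison} compares the hypotheses.

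The equivalences concern all sources at once, and the whole region including its endpoint. For the output-law functional $J_\beta$ studied in \cite{zou}, our condition is sufficient. We prove a converse for $J_\beta$ itself in the case of squared error and boundedly supported sources on a separable Banach space.

The main step deduces a semi-continuity property from the bare fact that certain infima are attained. This principle goes back to James' theorem \cite{james}; see \cite{cascales} for one-sided versions. We use it through a variant of Simons' inequality \cite{simons,oja}. We also describe a channel by the law of its posteriors, a standard device that is used in the same way for weak transport in \cite{bbp}.

\begin{table*}[t]
\centering
\caption{Existence results on the original reproduction alphabet. ``Exact'' means that, under the stated regularity, the hypothesis is equivalent to the conclusion holding for all sources.}
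\label{tab:comparison}
\small
\begin{tabular}{lllll}
\toprule
\textbf{Result} & \textbf{Reproduction alphabet} & \textbf{Regularity of $\rho$} & \textbf{Further hypothesis} & \textbf{Type}\\
\midrule
Csisz\'ar \cite{csiszar74} & compact & continuous in $y$ & & sufficient\\
Mao \emph{et al.} \cite{mao} & Euclidean & power of the norm & finite moment & sufficient\\
Zou \emph{et al.} \cite[Thm.~2]{zou} & locally compact Polish & bounded, l.s.c.\ in $y$ & dominance at infinity & sufficient\\
Zou \emph{et al.} \cite[Thm.~4]{zou} & locally compact Polish & l.s.c.\ in $y$ & compact sublevel sets & sufficient\\
\midrule
Theorem~\ref{thm:main} (closed region) & Polish & l.s.c.\ in $x$ or in $y$ & (ZA) & exact\\
Theorem~\ref{thm:tight} (tightness) & Polish & l.s.c.\ in $x$ or in $y$ & (ZC) & exact, given (ZA)\\
\bottomrule
\end{tabular}
\end{table*}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the two criteria, their consequences, and four counterexamples. Section~\ref{sec:discussion} lists remaining questions. Complete proofs are in the appendices.

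\section{The Problem Setting}
\label{sec:setting}

We use a single regularity hypothesis.

\begin{assumption}
\label{ass:lsc}
The alphabets $\X,\Y$ are nonempty Polish spaces, $\rho:\X\times\Y\to[0,\infty]$ is Borel, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\rho(\cdot,y)$ is lower semi-continuous for every $y$;
\item[(b)] $\rho(x,\cdot)$ is lower semi-continuous for every $x$.
\end{enumerate}
\end{assumption}

Spaces of probability measures carry the weak topology, and $H(\cdot|\cdot)$ is relative entropy. A \emph{test channel} for $\mu\in\pc(\X)$ is a law $\pi\in\pc(\X\times\Y)$ with first marginal $\mu$. We write $\pi_\Y$ for its output law, $I(\pi)$ for its mutual information, and $\Delta(\pi)=\int\rho\,\D\pi$. The \emph{rate-distortion region} $\A_\mu$ is the set of $(R,D)\in[0,\infty)^2$ such that
\[
I(\pi)\le R,\qquad \Delta(\pi)\le D
\]
for some test channel $\pi$. No closure is taken in this definition.

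For a finite measure $P$ on $\X$, put
\[
\ell(P,y):=\int\rho(x,y)\,P(\D x),\qquad L(P):=\inf_{y\in\Y}\ell(P,y).
\]
The function $\ell$ is jointly Borel by the monotone class theorem. A letter attaining $L(P)$ is a \emph{centroid} of $P$. If $\pi^y$ is the conditional law of $X$ given $Y=y$, then
\begin{equation}
\begin{aligned}
I(\pi)&=\int H(\pi^y|\mu)\,\pi_\Y(\D y),\\
\Delta(\pi)&=\int\ell(\pi^y,y)\,\pi_\Y(\D y).
\end{aligned}
\label{eq:posterior}
\end{equation}
The zero-rate endpoint of a source $P\in\pc(\X)$ is
\[
\Dm(P):=\inf\{D\ge0:R_P(D)=0\},
\]
with $\inf\emptyset=\infty$. Constant reproductions show that $\Dm(P)\le L(P)$. If $\rho\le M<\infty$, Pinsker's inequality gives $\Delta(\pi)\ge L(P)-M\sqrt{I(\pi)/2}$, so that $\Dm(P)=L(P)$.

For $\beta>0$ and $\nu\in\pc(\Y)$, define
\[
\Phi_\nu(x):=\int e^{-\beta\rho(x,y)}\nu(\D y),\quad
J_\beta(\nu):=-\int\log\Phi_\nu\,\D\mu,
\]
and $m_\beta:=\inf_\nu J_\beta(\nu)$. The following classical facts \cite{csiszar74,gray} connect $J_\beta$ with $\A_\mu$.

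\begin{lemma}
\label{lem:gibbs}
For any Borel $\rho\ge0$, every test channel satisfies $J_\beta(\pi_\Y)\le I(\pi)+\beta\Delta(\pi)$. If $J_\beta(\nu)<\infty$, the Gibbs channel $\pi=(e^{-\beta\rho}/\Phi_\nu)\,\mu\otimes\nu$ satisfies
\begin{equation}
J_\beta(\nu)=I(\pi)+\beta\Delta(\pi)+H(\pi_\Y|\nu).
\label{eq:gibbs}
\end{equation}
Hence $m_\beta=\inf\{R+\beta D:(R,D)\in\A_\mu\}$.
\end{lemma}

\begin{proof}
The first claim is the Gibbs variational inequality, applied for each $x$ and integrated. For the second, the form of the density gives $J_\beta(\nu)=H(\pi|\mu\otimes\nu)+\beta\Delta(\pi)$, and the chain rule gives $H(\pi|\mu\otimes\nu)=I(\pi)+H(\pi_\Y|\nu)$.
\end{proof}

Here are three models that our results cover and that, in general, fall outside the theorems of \cite{zou}.

\begin{itemize}
\item \textbf{Waveforms.} Let $\X=\Y=L^p[0,1]$ with $1\le p<\infty$, and let $\rho$ be a power of $\|x-y\|$, a dead-zone loss, or a threshold loss $\mathbf 1_{\{\|x-y\|>\tau\}}$. The alphabet is not locally compact, and for $p=1$ its balls are not even weakly compact.

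\item \textbf{Data in a metric space.} For $\rho=d^p$, centroids are the Fr\'echet $p$-means. Their existence in infinite dimensions is a subject of its own; see \cite{jaffe}. Any theorem providing them for all laws with finite $p$-th moment now applies to rate-distortion theory.

\item \textbf{Probabilistic forecasts.} Let $\Y=\pc(\X)$, and let $\rho$ be a bounded Borel scoring rule, lower semi-continuous in $x$, that is proper: $\ell(P,P)\le\ell(P,Q)$. Then each source is its own centroid, although $\rho$ may be discontinuous in the forecast.
\end{itemize}

\section{Main Results}
\label{sec:main}

We treat existence first and tightness second.

\subsection{Attainment at all rates}

\begin{definition}[Zero-rate attainment]
The distortion $\rho$ satisfies \emph{(ZA)} if for every $P\in\pc(\X)$ there is $y\in\Y$ with $\ell(P,y)=\Dm(P)$.
\end{definition}

Equivalently, every source $P$ has a centroid and $L(P)=\Dm(P)$. For bounded $\rho$ the second requirement is automatic. The condition makes no reference to a topology, yet it has the following topological consequence.

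\begin{lemma}[Attainment forces semi-continuity]
\label{lem:key}
Suppose that Assumption~\ref{ass:lsc} holds with (a), and that (ZA) holds. Let $\mu\in\pc(\X)$. If $P_n\to P$ weakly in $\pc(\X)$ and $\sup_nH(P_n|\mu)<\infty$, then
\[
L(P)\le\liminf_{n\to\infty}L(P_n).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

As an infimum of linear functions, $L$ has no evident reason to be lower semi-continuous, and the centroids of the $P_n$ need not converge in any sense. The proof constructs finitely supported sources $Q_m\to P$, each of which is reproduced well by all late terms of one subsequence of these centroids. A centroid of a carefully chosen infinite mixture of the $Q_m$ is then a good letter for $P$.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:lsc}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\rho$ satisfies (ZA);
\item[(ii)] $\A_\mu$ is closed for every $\mu\in\pc(\X)$.
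\end{enumerate}
If they hold, then for every $\mu$ the infimum \eqref{eq:RD} is attained at each $D\in[0,\infty)$ with $R_\mu(D)<\infty$, and $J_\beta$ has a minimizer in $\pc(\Y)$ for each $\beta>0$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:main}. Refining the topology of $\X$ reduces case (b) of the assumption to case (a). The posterior laws of any sequence of test channels are tight, because they all average to $\mu$. By Lemma~\ref{lem:key}, neither the average of $H(\cdot|\mu)$ nor that of $L$ increases in the limit. Assigning a centroid to each limiting posterior produces the required channel.
\end{proof}

\begin{remark}
\label{rem:ae}
A Borel set $\X_0\subset\X$ carries a finer Polish topology with the same Borel sets \cite[Theorem~13.1]{kechris}. Passing to $\X_0$ does not change $\A_P$, $L(P)$ or $\Dm(P)$ when $P(\X_0)=1$. Thus, to draw our conclusions for one source $\mu$, it suffices to check the hypotheses on a Borel set of full $\mu$-measure.
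\end{remark}

Call $\{y:\rho(x,y)\le t\}$, for $x\in\X$ and $0\le t<\infty$, a \emph{distortion ball}. The next condition adapts the one used for quantizers in \cite{glp}.

\begin{corollary}[Intersection property]
\label{cor:balls}
Let Assumption~\ref{ass:lsc} hold. Suppose that a countable family of distortion balls has a common point whenever each finite subfamily does. Then (ZA) holds. This applies in the following cases:
\begin{enumerate}
\item all distortion balls are compact;
\item $\Y$ is locally compact, and there is $y_0\in\Y$ such that each $\rho(x,\cdot)$ has a lower semi-continuous extension to the one-point compactification with $\rho(x,\infty)\ge\rho(x,y_0)$;
\item $\X=\Y$ and $\rho(x,y)=\mathbf 1_{\{x\ne y\}}$;
\item $\X=\Y$ is a separable Banach space that is the range of a norm-one projection on its bidual, and $\rho(x,y)=\varphi(\|x-y\|)$ with $\varphi:[0,\infty)\to[0,\infty]$ nondecreasing and lower semi-continuous.
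\end{enumerate}
\end{corollary}

In view of Remark~\ref{rem:ae}, case 2) contains \cite[Theorem~2]{zou}, without its boundedness hypothesis. Case 4) includes separable reflexive spaces, separable dual spaces and $L^1[0,1]$; see \cite[Section~2.1]{glp}.

The intersection property is strictly stronger than (ZA). For squared error on $\X=\Y=(0,1)$, the balls $(0,1/n]$, $n\ge2$, have no common point, but every source has its mean as a centroid, and the next result applies.

\begin{corollary}[Powers of a metric]
\label{cor:metric}
Let $\X,\Y$ be nonempty Polish subspaces of a metric space, and let $\rho=d^p$ with $0<p<\infty$. Then $\Dm=L$ on $\pc(\X)$. Consequently, $\A_\mu$ is closed for every $\mu\in\pc(\X)$ if and only if every $P\in\pc(\X)$ with finite $p$-th moment has a centroid in $\Y$.
\end{corollary}

\begin{corollary}[A converse at one slope]
\label{cor:banach}
Let $\X=\Y$ be a separable Banach space, let $\rho(x,y)=\|x-y\|^2$, and fix $\beta>0$. Then $J_\beta$ has a minimizer for every boundedly supported source if and only if every boundedly supported source has a centroid.
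\end{corollary}

The three corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Tightness of minimizing sequences}

A point of $\A_\mu$ is \emph{minimal} if no other point of $\A_\mu$ is less than or equal to it in both coordinates.

\begin{definition}[Zero-rate compactness]
The distortion $\rho$ satisfies \emph{(ZC)} if a sequence $(y_n)$ in $\Y$ has a convergent subsequence whenever there are $P_n,P\in\pc(\X)$ with $P_n\to P$ in total variation and $\ell(P_n,y_n)\to L(P)<\infty$.
\end{definition}

\begin{theorem}
\label{thm:tight}
Under Assumption~\ref{ass:lsc} and (ZA), the following are equivalent:
\begin{enumerate}
\item[(i)] $\rho$ satisfies (ZC);
\item[(ii)] for every $\mu\in\pc(\X)$, any test channels $\pi_n$ for which $(I(\pi_n),\Delta(\pi_n))$ converges to a minimal point of $\A_\mu$ have tight output laws.
\end{enumerate}
If they hold, then for all $\mu$ and $\beta>0$ with $m_\beta<\infty$, every minimizing sequence of $J_\beta$ is tight. In case (b) of Assumption~\ref{ass:lsc}, its weak cluster points minimize $J_\beta$.
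\end{theorem}

\begin{corollary}[Coercive distortions]
\label{cor:coercive}
Let $\X,\Y$ be Polish, let $\rho:\X\times\Y\to[0,\infty]$ be Borel, and suppose that $\rho(x,\cdot)$ has compact sublevel sets for $\mu$-a.e.\ $x$. Then $\A_\mu$ is closed. If $\beta>0$ and $m_\beta<\infty$, the minimizing sequences of $J_\beta$ are tight and their weak cluster points are minimizers.
\end{corollary}

Both statements are proved in Appendix~\ref{app:tight}.

\begin{remark}
Corollary~\ref{cor:coercive} removes local compactness from \cite[Theorem~4]{zou}. This is consistent with the counterexample on $\ell^2$ in \cite[Example~2]{zou}, whose distortion grows at infinity but has noncompact sublevel sets.
\end{remark}

We close with four examples, verified in Appendix~\ref{app:examples}. The first shows that the criterion can fail for the most familiar distortion, and that the failure can extend along the curve. Sources of this form were used in \cite{glp} to show that optimal one-point quantizers need not exist.

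\begin{example}[Squared error without an optimizer]
\label{ex:c0}
Let $\X=\Y=c_0$, with unit vectors $e_n$, let $\rho(x,y)=\|x-y\|_\infty^2$, and let $\mu=\sum_{n\ge1}2^{-n}\delta_{e_n}$. Then $\Dm(\mu)=1/4$, the infimum \eqref{eq:RD} is attained for no $D\in(0,1/4]$, and $J_\beta$ has a minimizer for no $\beta>0$.
\end{example}

The posteriors of a channel with finite information are almost surely absolutely continuous with respect to $\mu$. It is nevertheless insufficient to test only such laws.

\begin{example}[Other sources must be tested]
\label{ex:singular}
Let $\mu$ be uniform on $\X=\{-1,1\}^{\N}$, let $\Y=\N\times\{-1,1\}$, and let
\[
\rho(x,(n,\sigma))=1-\frac{n}{n+1}\,\sigma x_n .
\]
Then $\rho$ is bounded and continuous, and every $P\ll\mu$ has a centroid. Yet $J_\beta$ has a minimizer for no $\beta>0$.
\end{example}

\begin{example}[Semi-continuity cannot be dropped]
\label{ex:borel}
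There is a bounded Borel distortion on Polish alphabets that satisfies (ZA), and a source $\mu$ for which $J_\beta$ has a minimizer for no $\beta>0$. In particular, $\A_\mu$ is not closed.
\end{example}

\begin{example}[Centroids alone do not suffice]
\label{ex:unbounded}
Let $\X=\{1,2,\dots\}$ and $\Y=\X\cup\{0\}$. Put $\rho(x,0)=1$. For $y\ge1$, put $\rho(x,y)=0$ if $x\le y$ and $\rho(x,y)=\infty$ otherwise. Every source has a centroid of finite distortion, but for $\mu(\{x\})=2^{-x}$ no $J_\beta$ has a minimizer. So the requirement $L=\Dm$ cannot be omitted from (ZA).
\end{example}

\section{Discussion and Future Work}
\label{sec:discussion}

For distortions that are lower semi-continuous in one variable, any gap in the boundary of a rate-distortion region reappears at zero rate, possibly for a different source. The compactness hypotheses of earlier existence theorems are ways of excluding that one obstruction.

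Two questions remain. First, Theorem~\ref{thm:main} does not characterize attainment for a single fixed source. Its proof tests (ZA) only on discrete sources and on sources of finite entropy relative to $\mu$, and Example~\ref{ex:singular} shows that the second class is not enough. It would be useful to know which discrete sources are really needed. Second, Corollary~\ref{cor:banach} calls for a geometric description of the Banach spaces in which every boundedly supported law has a Fr\'echet mean.

\newpage
\onecolumn
\appendices

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

We need two auxiliary lemmas. The first turns integral bounds along a sequence of measures into pointwise bounds on a countable set. The function $r$ below is the lower edge of the Young measure of $(f_n)$, and the nested extraction is in the spirit of Rosenthal's argument \cite{rosenthal}.

\begin{lemma}
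\label{lem:points}
Let $\X$ be Polish, let $P_n\to P$ weakly in $\pc(\X)$ with $C:=\sup_nH(P_n|\mu)<\infty$, and let $f_n:\X\to[0,\infty]$ be Borel with $c:=\liminf_n\int f_n\,\D P_n<\infty$. Then there are a subsequence $(n_k)$, a Borel function $r:\X\to[0,\infty]$ and a countable set $T\subset\X\times[0,\infty)$ such that
\begin{enumerate}
\item $\int r\,\D P\le c$;
\item $(x,r(x))\in\overline T$ for $P$-a.e.\ $x$;
\item for each $(x,t)\in T$, we have $f_{n_k}(x)\le t$ for all sufficiently large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Relative entropy is weakly lower semi-continuous, so $H(P|\mu)\le C$ and $P\ll\mu$. Data processing for the partition $\{A,A^c\}$ gives $P_n(A)\log(1/\mu(A))\le C+\log2$. Therefore
\begin{equation}
\sup_nP_n(A)\to0\qquad\text{as }\mu(A)\to0.
\label{eq:ui}
\end{equation}
Every Borel set $B$ lies in an open set $O$ with $\mu(O\setminus B)$ arbitrarily small. The Portmanteau theorem and \eqref{eq:ui} thus give
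\begin{equation}
\liminf_nP_n(B)\ge P(B)\qquad\text{for every Borel }B.
\label{eq:setwise}
\end{equation}

Pass to a subsequence along which $\int f_n\,\D P_n\to c$. By a diagonal extraction, assume also that for each rational $t\ge0$ the indicators $\mathbf 1_{\{f_n\le t\}}$ converge weakly in $L^2(\mu)$ to a Borel function $g_t:\X\to[0,1]$. Define
\[
r(x):=\inf\{t\in\mathbb Q\cap[0,\infty):g_t(x)>0\}.
\]
For rational $t$, the function $g_t$ vanishes on $\{r>t\}$. Hence $\mu(f_n\le t<r)\to0$, and $P_n(f_n\le t<r)\to0$ by \eqref{eq:ui}. For real $s\ge0$ and rational $t>s$,
\[
P_n(f_n>s)\ge P_n(r>t)-P_n(f_n\le t<r).
\]
Using \eqref{eq:setwise} and then letting $t\downarrow s$, we get $\liminf_nP_n(f_n>s)\ge P(r>s)$. Integration over $s$ and Fatou's lemma prove 1).

Fix a countable base of $\X$. List as $(U_j,t_j)_{j\ge1}$, with repetitions if necessary, all pairs consisting of a basic open set $U$ and a rational $t\ge0$ such that $\mu(U\cap\{g_t>0\})>0$. Such pairs exist, since $r<\infty$ $P$-a.e.\ and $P\ll\mu$. By inner regularity, choose compact sets
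\[
K_{j,j-1}\subset U_j\cap\{g_{t_j}>0\},\qquad \mu(K_{j,j-1})>0.
\]
We define $n_k$ and compact sets $K_{j,k}$, $j\le k$, of positive measure by induction on $k\ge1$, starting with $n_0=0$. For each $j\le k$,
\[
\mu\bigl(K_{j,k-1}\cap\{f_n\le t_j\}\bigr)\longrightarrow\int_{K_{j,k-1}}g_{t_j}\,\D\mu>0 .
\]
Choose $n_k>n_{k-1}$ for which these $k$ measures are all positive, and then choose compact sets
\[
K_{j,k}\subset K_{j,k-1}\cap\{f_{n_k}\le t_j\},\qquad\mu(K_{j,k})>0 .
\]
For fixed $j$, these nonempty compact sets decrease with $k$, so they have a common point $x_j\in U_j$. Then $f_{n_k}(x_j)\le t_j$ for all $k\ge j$. Thus $T:=\{(x_j,t_j):j\ge1\}$ satisfies 3).

Let $N$ be the union of the sets $U\cap\{g_t>0\}$ over the pairs that were not listed. It is $\mu$-null, hence $P$-null. If $x\notin N$ and $g_t(x)>0$, then $(U,t)$ is listed for every basic $U\ni x$, so $(x,t)\in\overline T$. When $r(x)<\infty$, such values of $t$ come arbitrarily close to $r(x)$. This proves 2).
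\end{proof}

The second lemma is a form of Simons' inequality. Its recursion follows the known proofs \cite{simons,oja}. Because our functions may be unbounded or infinite, the passage from finite to infinite mixtures needs an additional coding argument.

\begin{lemma}
\label{lem:simons}
Assume (ZA). Let $Q_m\in\pc(\X)$, $m\ge1$, and $c<\infty$ be such that $L(W)\le c$ for every finite convex combination $W$ of the $Q_m$. Then for each $\eps>0$ there is $y\in\Y$ with $\liminf_m\ell(Q_m,y)\le c+\eps$.
\end{lemma}

\begin{proof}
On finite measures, $L$ is nonnegative, positively homogeneous and superadditive, and hence monotone. Let $\mathcal C_n$ be the set of finite convex combinations of $\{Q_m:m\ge n\}$. Starting from $S_0=0$, define for $n\ge1$
\[
b_n:=\sup_{W\in\mathcal C_n}L(S_{n-1}+2^{1-n}W),
\]
choose $W_n\in\mathcal C_n$ with
\begin{equation}
L(S_{n-1}+2^{1-n}W_n)\ge b_n-\eps4^{-n},
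\label{eq:greedy}
\end{equation}
and put $S_n:=S_{n-1}+2^{-n}W_n$. Each measure $S_{n-1}+2^{1-n}W$ belongs to $\mathcal C_1$, so $b_n\le c$. Let $S:=\sum_{i\ge1}2^{-i}W_i\in\pc(\X)$. We claim that
\begin{equation}
L(S)\le b_n\qquad\text{for every }n.
\label{eq:mixture}
\end{equation}

Fix $n$ and let $N\ge n$. We have $\sum_{i=n}^N2^{-i}W_i\le2^{1-n}W$ for some $W\in\mathcal C_n$, so $L(S_N)\le b_n$. Choose letters $u_N$ and $v_i$ with
\[
\ell(S_N,u_N)\le b_n+1/N,\qquad \ell(W_i,v_i)\le c+1 .
\]
Let $M$ equal $i$ with probability $2^{-i}$, and let $X$ have law $W_i$ given $M=i$, so that $X\sim S$. Put $Y=u_N$ if $M\le N$, and $Y=v_M$ otherwise. Then
\[
\E\rho(X,Y)\le b_n+1/N+2^{-N}(c+1).
\]
Since $Y$ is a function of $\max(M,N)$, the information $I(X;Y)$ is at most the Shannon entropy of $\max(M,N)$, which tends to $0$ as $N\to\infty$. Hence $R_S(D)=0$ for all $D>b_n$, that is, $\Dm(S)\le b_n$. By (ZA), $L(S)=\Dm(S)$, and \eqref{eq:mixture} follows.

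Put $a_n:=L(S)-L(S_n)$. Since $2S_n=S_{n-1}+(S_{n-1}+2^{1-n}W_n)$, superadditivity together with \eqref{eq:greedy} and \eqref{eq:mixture} gives
\[
2L(S_n)\ge L(S_{n-1})+L(S)-\eps4^{-n}.
\]
Equivalently, $2^na_n\le2^{n-1}a_{n-1}+\eps2^{-n-1}$. As $a_0=L(S)\le c$, we obtain $2^na_n\le c+\eps$ for all $n$. By (ZA), $S$ has a centroid $y$. For every $n$,
\[
2^{-n}\inf_{m>n}\ell(Q_m,y)\le\sum_{i>n}2^{-i}\ell(W_i,y)=L(S)-\ell(S_n,y)\le a_n\le2^{-n}(c+\eps).
\]
Multiplying by $2^n$ and letting $n\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume that $c:=\liminf_nL(P_n)<\infty$. Let $y_n$ be a centroid of $P_n$, and apply Lemma~\ref{lem:points} to $f_n=\rho(\cdot,y_n)$. Write $T=\{(x_j,t_j):j\ge1\}$. Fix a compatible metric $d\le1$ on $\X$, and give $\X\times[0,\infty)$ the metric $d(x,x')+|t-t'|$.

For $x$ with $r(x)<\infty$, let $\theta_m(x)$ be the point nearest to $(x,r(x))$ among the first $m$ points of $T$, with ties resolved by the smallest index. This map is Borel. The distance from $\theta_m(x)$ to $(x,r(x))$ tends to $0$ for $P$-a.e.\ $x$, and is bounded by the $P$-integrable function $1+t_1+r(x)$. Let $\widehat Q_m$ be the image of $P$ under $\theta_m$, and let $Q_m$ be its first marginal. By dominated convergence,
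\[
Q_m\to P\ \text{weakly},\qquad\int t\,\widehat Q_m(\D x,\D t)\to\int r\,\D P\le c .
\]
Fix $\eps>0$. After discarding finitely many terms, we have $\int t\,\D\widehat Q_m\le c+\eps$ for all $m$.

Let $W$ be a finite convex combination of the $Q_m$, and let $\widehat W$ be the same combination of the $\widehat Q_m$. The support of $\widehat W$ is a finite subset of $T$. By property 3), there is a single $k$ such that $\rho(x,y_{n_k})\le t$ at every point $(x,t)$ of this support. Therefore
\[
L(W)\le\ell(W,y_{n_k})\le\int t\,\D\widehat W\le c+\eps .
\]
Lemma~\ref{lem:simons} now provides $y$ with $\liminf_m\ell(Q_m,y)\le c+2\eps$. Since $\rho(\cdot,y)$ is nonnegative and lower semi-continuous,
\[
L(P)\le\ell(P,y)\le\liminf_m\ell(Q_m,y)\le c+2\eps .
\]
Let $\eps\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Suppose first that (ii) holds, and let $P\in\pc(\X)$. Every letter satisfies $\ell(P,y)\ge\Dm(P)$, so we may assume $D:=\Dm(P)<\infty$. The point $(0,D)$ lies in the closure of $\A_P$, and hence in $\A_P$. A test channel with zero information is a product $P\otimes\nu$, so $\int\ell(P,y)\,\nu(\D y)\le D$ for some $\nu$. Some $y$ therefore has $\ell(P,y)\le D$, which proves (i).

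Now assume (ZA) and fix $\mu$.

\medskip\noindent
\textbf{Step 1: Reduction to semi-continuity in the source variable.}
Suppose that case (b) of Assumption~\ref{ass:lsc} holds. For $V$ in a countable base of $\Y$ and rational $t\ge0$, let
\[
G_{V,t}:=\{x\in\X:\rho(x,y)>t\text{ for all }y\in V\}.
\]
The complement of $G_{V,t}$ is the projection of a Borel set. It is thus analytic, and so $\mu$-measurable \cite[Theorem~21.10]{kechris}. Consequently there is a Borel set $\X_0$ with $\mu(\X_0)=1$ such that all the sets $G_{V,t}\cap\X_0$ are Borel. Any countable family of Borel sets becomes clopen in some finer Polish topology with the same Borel sets \cite[Theorem~13.1 and Lemma~13.3]{kechris}. Apply this to $\X_0$ and the sets $G_{V,t}\cap\X_0$. For $y\in\Y$ and $s\ge0$, lower semi-continuity in the second variable gives
\[
\{x\in\X_0:\rho(x,y)>s\}=\bigcup_{V\ni y,\ t>s}(G_{V,t}\cap\X_0),
\]
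which is open in the new topology. So case (a) holds on the Polish space $\X_0$. By Remark~\ref{rem:ae}, (ZA) is inherited and $\A_\mu$ is unchanged. From now on we assume case (a).

\medskip\noindent
\textbf{Step 2: Passing to the limit in the posteriors.}
Let $\pi_n$ be test channels with finite information and distortion such that
\[
I(\pi_n)\to R<\infty,\qquad\Delta(\pi_n)\to D<\infty.
\]
It suffices to prove that $(R,D)\in\A_\mu$. Indeed, any point in the closure of $\A_\mu$ dominates such a limit coordinatewise.

Let $\Lambda_n\in\pc(\pc(\X))$ be the law of $\pi_n^y$ when $y$ is drawn from the output law of $\pi_n$. Each $\Lambda_n$ has mean measure $\mu$. A family in $\pc(\pc(\X))$ is tight if its mean measures are tight \cite[Lemma~2.3]{bbp}. By the theorems of Prokhorov and Skorokhod, after passing to a subsequence there are random probability measures $\rP_n\sim\Lambda_n$ and $\rP$ with $\rP_n\to\rP$ weakly, almost surely. Testing against bounded continuous functions shows that $\rP$ also has mean measure $\mu$.

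Put $\xi_n:=H(\rP_n|\mu)$. By \eqref{eq:posterior}, $\E\xi_n=I(\pi_n)$. Since $H(\rP|\mu)\le\liminf_n\xi_n$, Fatou's lemma gives
\begin{equation}
\E H(\rP|\mu)\le R .
\label{eq:limrate}
\end{equation}
In particular, all our random measures lie almost surely in the Borel set $\mathcal E:=\{P:H(P|\mu)<\infty\}$. By Lemma~\ref{lem:key}, $L$ is lower semi-continuous on each closed set $\{H(\cdot|\mu)\le k\}$, so it is Borel on $\mathcal E$. For each $\eps>0$, almost surely,
\[
L(\rP)\le\liminf_n\bigl(L(\rP_n)+\eps\xi_n\bigr).
\]
To see this, note that if the right side is finite, then $\xi_n$ is bounded along a subsequence realizing it, and Lemma~\ref{lem:key} applies to that subsequence. By \eqref{eq:posterior}, $\E L(\rP_n)\le\Delta(\pi_n)$. Fatou's lemma gives $\E L(\rP)\le D+\eps R$, and hence
\begin{equation}
\E L(\rP)\le D .
\label{eq:limdist}
\end{equation}

\medskip\noindent
\textbf{Step 3: Selecting centroids.}
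The set $\{(P,y)\in\mathcal E\times\Y:\ell(P,y)=L(P)\}$ is Borel, and by (ZA) its section at each $P\in\mathcal E$ is nonempty. The Jankov--von Neumann theorem \cite[Theorem~18.1]{kechris} gives such a set a universally measurable selector. Modifying it on a null set for the law of $\rP$, we obtain a Borel map $s:\mathcal E\to\Y$ with $\ell(\rP,s(\rP))=L(\rP)$ almost surely.

Given $\rP$, draw $X$ from $\rP$, and put $Y=s(\rP)$. Then $X\sim\mu$ and
\[
I(X;Y)\le I(X;\rP)=\E H(\rP|\mu),\qquad\E\rho(X,Y)=\E L(\rP).
\]
Thus
\begin{equation}
\bigl(\E H(\rP|\mu),\,\E L(\rP)\bigr)\in\A_\mu .
\label{eq:realized}
\end{equation}
With \eqref{eq:limrate} and \eqref{eq:limdist}, this shows that $(R,D)\in\A_\mu$ and proves (ii).

\medskip\noindent
\textbf{Step 4: Minimizers.}
If $R_\mu(D)<\infty$, the point $(R_\mu(D),D)$ lies in the closure of $\A_\mu$. It therefore lies in $\A_\mu$, so \eqref{eq:RD} is attained. If $m_\beta=\infty$, every $\nu$ minimizes $J_\beta$. Otherwise, $R+\beta D$ attains its minimum on the nonempty closed set $\A_\mu\subset[0,\infty)^2$. By Lemma~\ref{lem:gibbs}, some test channel then has $I(\pi)+\beta\Delta(\pi)=m_\beta$, and $J_\beta(\pi_\Y)\le m_\beta$. This step uses only the closedness of $\A_\mu$. \qed

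\section{Proofs of Corollaries~\ref{cor:balls}--\ref{cor:banach}}
\label{app:cor}

We start with two observations. First, if $D:=\Dm(P)<\infty$, there are $P_n\in\pc(\X)$ and $y_n\in\Y$ with
\begin{equation}
nH(P_n|P)+\ell(P_n,y_n)\le D+2/n .
\label{eq:near}
\end{equation}
Indeed, take a test channel for $P$ with $I(\pi)\le n^{-2}$ and $\Delta(\pi)\le D+1/n$. By \eqref{eq:posterior}, the average of $nH(\pi^y|P)+\ell(\pi^y,y)$ is at most $D+2/n$, so some $y$ does as well. Pinsker's inequality shows that $P_n\to P$ in total variation.

Second, whenever $P_n\to P$ in total variation, the densities $h_n:=\D(P_n\wedge P)/\D P$ satisfy
\begin{equation}
0\le h_n\le1,\qquad h_n\to1\text{ in }L^1(P),\qquad\int h_n(x)\rho(x,y)\,P(\D x)\le\ell(P_n,y)\quad\text{for all }y.
\label{eq:hn}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:balls}]
Let $D:=\Dm(P)<\infty$. The change of topology in Step~1 of Appendix~\ref{app:main} does not use (ZA), and the intersection property survives restriction to $\X_0$. Applying that step to $P$, we may assume that each $\rho(\cdot,y)$ is lower semi-continuous.

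Take $P_n,y_n$ as in \eqref{eq:near}, and apply Lemma~\ref{lem:points} with $\mu=P$ and $f_n=\rho(\cdot,y_n)$. Any finitely many of the balls $\{y:\rho(x,y)\le t\}$, $(x,t)\in T$, contain $y_{n_k}$ for large $k$. Hence all of them contain some letter $y$. The epigraph of $\rho(\cdot,y)$ is closed and contains $T$, so it contains $\overline T$. Thus $\rho(x,y)\le r(x)$ for $P$-a.e.\ $x$, and $\ell(P,y)\le D$. This proves (ZA).

It remains to check the intersection property in the four cases. Case 1) is immediate. In case 2), the corresponding balls in the compactification are compact, so they have a common point. If that point is $\infty$, then $y_0$ is also a common point. In case 3), each ball is a singleton or all of $\Y$. In case 4), each distortion ball is empty, all of $\Y$, or a closed norm ball. Norm balls with the same centers and radii in the bidual are weak-$*$ compact, so they have a common point. Its image under the projection lies in each original ball, because the projection fixes the centers and does not increase distances.
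\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Let $D:=\Dm(P)<\infty$, and take $P_n,y_n,h_n$ as in \eqref{eq:near} and \eqref{eq:hn}. Pass to a subsequence along which $h_n\to1$ $P$-a.e. Fix a point $o$ and a radius $a$ with $P(d(x,o)\le a)\ge3/4$. For large $n$, the measure $h_nP$ gives this ball mass at least $1/2$, so
\[
\tfrac12\bigl(d(y_n,o)-a\bigr)_+^p\le\ell(P_n,y_n)\le D+2 .
\]
Hence $b:=\sup_nd(y_n,o)<\infty$. Fatou's lemma gives $\int(d(x,o)-b)_+^p\,\D P\le D$. The function $(d(x,o)+b)^p$ is therefore $P$-integrable, and it dominates every $\rho(x,y_n)$. Consequently,
\[
L(P)\le\ell(P,y_n)\le\ell(P_n,y_n)+\int(1-h_n)\bigl(d(x,o)+b\bigr)^p\,\D P\le D+o(1).
\]
So $L=\Dm$, and (ZA) says exactly that every source has a centroid. If $P$ has infinite $p$-th moment, then $\ell(P,\cdot)\equiv\infty$ and every letter is a centroid. Theorem~\ref{thm:main} completes the proof.
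\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:banach}]
If boundedly supported sources have centroids, apply Corollary~\ref{cor:metric} and Theorem~\ref{thm:main} with a closed ball as the source alphabet.

Conversely, let $P$ have bounded support. The existence of a centroid is invariant under dilations, so we may assume that $P$ is carried by $\{\|x\|\le a\}$, where $18\beta a^2\le1$. Let $\nu$ minimize $J_\beta$ for the source $P$. If $\|y\|>2a$ and $\|x\|\le a$, then $\|x-y\|>\|x\|$. Moving all mass outside $\{\|y\|\le2a\}$ to the origin therefore does not increase $J_\beta$, and we may assume that $\nu$ is carried by this ball. Let $\bar y$ be its Bochner mean. The function $t\mapsto e^{-\beta t^2}$ is concave and decreasing on $[0,3a]$. For $\|x\|\le a$, Jensen's inequality gives
\[
\Phi_\nu(x)\le\exp\Bigl(-\beta\Bigl(\int\|x-y\|\,\nu(\D y)\Bigr)^2\Bigr)\le e^{-\beta\|x-\bar y\|^2}.
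\]
Hence $\beta\ell(P,\bar y)\le J_\beta(\nu)\le J_\beta(\delta_y)=\beta\ell(P,y)$ for every $y$, and $\bar y$ is a centroid.
\end{proof}

\section{Proofs of Theorem~\ref{thm:tight} and Corollary~\ref{cor:coercive}}
\label{app:tight}

\noindent
\textbf{Step 1: Tightness implies (ZC).}
Let $P_n\to P$ in total variation and $\ell(P_n,y_n)\to L(P)<\infty$. Take $h_n$ as in \eqref{eq:hn}, and let $y^*$ be a centroid of $P$. Define a test channel $\pi_n$ for $P$ which, given $x$, outputs $y_n$ with probability $h_n(x)$ and $y^*$ otherwise. The output is determined by a binary variable whose entropy tends to $0$, so $I(\pi_n)\to0$. Also,
\[
\Delta(\pi_n)\le\ell(P_n,y_n)+\int(1-h_n)\rho(x,y^*)\,\D P\longrightarrow L(P).
\]
Since $I(\pi_n)\to0$, we have $\liminf_n\Delta(\pi_n)\ge\Dm(P)=L(P)$. Thus $(I(\pi_n),\Delta(\pi_n))$ converges to $(0,L(P))$, which is a minimal point of $\A_P$. By (ii), the output laws are tight. Their masses at $y_n$ tend to $1$, so the $y_n$ eventually lie in one compact set. This proves (ZC).

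\medskip\noindent
\textbf{Step 2: Posteriors of nearly optimal channels converge in total variation.}
Assume (ZC), and let $(I(\pi_n),\Delta(\pi_n))$ converge to a minimal point $(R,D)$ of $\A_\mu$. The hypothesis passes to subsequences, so by Prokhorov's theorem it suffices to find one subsequence with tight output laws. Condition (ZC) is preserved by the reduction in Step~1 of Appendix~\ref{app:main}. We may therefore assume case (a), and take $\rP_n,\rP,\xi_n$ as in Step~2 there.

Using regular conditional distributions on an enlarged probability space, choose $Y_n$ so that $(\rP_n,Y_n)$ has the law of $(\pi_n^y,y)$ under the output law of $\pi_n$. Put $\eta_n:=\ell(\rP_n,Y_n)$. By \eqref{eq:limrate}--\eqref{eq:realized} and the minimality of $(R,D)$,
\[
\E\xi_n\to R=\E H(\rP|\mu),\qquad\E\eta_n\to D=\E L(\rP).
\]

We use the following form of Scheff\'e's lemma. If $\zeta_n,\zeta\ge0$, $\liminf_n\zeta_n\ge\zeta$ almost surely, and $\E\zeta_n\to\E\zeta<\infty$, then $\zeta_n\to\zeta$ in $L^1$. It holds because $\E(\zeta-\zeta_n)_+\to0$ by dominated convergence.

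Applied to $\xi_n$, this yields a subsequence along which $\xi_n\to H(\rP|\mu)<\infty$ almost surely. Then $\sup_n\xi_n<\infty$ almost surely, and Lemma~\ref{lem:key} gives $\liminf_n\eta_n\ge\liminf_nL(\rP_n)\ge L(\rP)$. A second application yields a further subsequence along which $\eta_n\to L(\rP)<\infty$ almost surely.

Let $\mathsf M_n:=(\rP_n+\rP)/2$. The parallelogram identity for relative entropy \cite{csiszar75} reads
\[
H(\rP_n|\mathsf M_n)+H(\rP|\mathsf M_n)=H(\rP_n|\mu)+H(\rP|\mu)-2H(\mathsf M_n|\mu).
\]
Since $\mathsf M_n\to\rP$ weakly, $\liminf_nH(\mathsf M_n|\mu)\ge H(\rP|\mu)$. The left side therefore tends to $0$. By Pinsker's inequality, $\rP_n\to\rP$ in total variation, almost surely.

\medskip\noindent
\textbf{Step 3: (ZC) implies tightness.}
By Step~2, for almost every outcome, (ZC) applies to every subsequence of $(Y_n)$. So the random set $\{Y_n:n\ge1\}$ is almost surely relatively compact. Fix a complete compatible metric on $\Y$, a dense sequence $(z_i)$, and $\eps>0$. For each $j\ge1$, there is $N_j$ such that, with probability at least $1-\eps2^{-j}$, all the $Y_n$ lie in the finite union of closed balls
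\[
F_j:=\bigcup_{i\le N_j}\overline B(z_i,1/j).
\]
The set $\bigcap_jF_j$ is closed and totally bounded, hence compact. It contains all the $Y_n$ with probability at least $1-\eps$. This proves (ii).

\medskip\noindent
\textbf{Step 4: Minimizing sequences of $J_\beta$.}
Let $J_\beta(\nu_n)\to m_\beta<\infty$. Discard the finitely many terms with $J_\beta(\nu_n)=\infty$, and let $\pi_n$ be the Gibbs channel of $\nu_n$. Lemma~\ref{lem:gibbs} gives
\[
I(\pi_n)+\beta\Delta(\pi_n)\to m_\beta,\qquad H\bigl((\pi_n)_\Y\,|\,\nu_n\bigr)\to0 .
\]
Every subsequence has a further one along which $(I(\pi_n),\Delta(\pi_n))$ converges. The limit belongs to $\A_\mu$ by Theorem~\ref{thm:main}. It minimizes $R+\beta D$ there, so it is a minimal point. By (ii), the output laws converge weakly along yet another subsequence, and by Pinsker's inequality so do the $\nu_n$. Thus $(\nu_n)$ is relatively compact, and hence tight.

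In case (b), each function $e^{-\beta\rho(x,\cdot)}$ is bounded and upper semi-continuous. If $\nu_n\to\nu$ weakly, then $\limsup_n\Phi_{\nu_n}(x)\le\Phi_\nu(x)$ for all $x$. As in \cite{zou}, Fatou's lemma gives $J_\beta(\nu)\le\liminf_nJ_\beta(\nu_n)$. So cluster points are minimizers, and Theorem~\ref{thm:tight} is proved. \qed

\begin{proof}[Proof of Corollary~\ref{cor:coercive}]
By Remark~\ref{rem:ae}, we may assume that all distortion balls are compact. They are then closed, so case (b) of Assumption~\ref{ass:lsc} holds, and Corollary~\ref{cor:balls} gives (ZA).

To check (ZC), let $P_n\to P$ in total variation with $\ell(P_n,y_n)\to L(P)<\infty$. Take $h_n$ as in \eqref{eq:hn}, and pass to a subsequence along which $h_n\to1$ $P$-a.e. Fatou's lemma gives $\int\liminf_n\rho(x,y_n)\,\D P\le L(P)$. Hence $\liminf_n\rho(x,y_n)<\infty$ for some $x$, and a subsequence of $(y_n)$ stays in one compact ball. Now apply Theorems~\ref{thm:main} and~\ref{thm:tight}.
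\end{proof}

\section{Verification of the Counterexamples}
\label{app:examples}

\subsection{Example~\ref{ex:c0}}

We first show that $P=\sum_np_n\delta_{e_n}$ has no centroid if all $p_n>0$. For $s\in[0,1/2]$, put
\[
\psi_n(s):=p_ns^2+(1-p_n)(1-s)^2 .
\]
For $N\ge n$, the vector $(1-s)e_n+s\sum_{m\le N,\,m\ne n}e_m$ is at distance $s$ from $e_n$, at distance $1-s$ from the other $e_m$ with $m\le N$, and at distance $1$ from the rest. Letting $N\to\infty$ gives $L(P)\le\psi_n(s)$.

Now take any $y\in c_0$ and put $d_m:=\|e_m-y\|_\infty$. Then $d_n+d_m\ge1$ for $n\ne m$, and $\liminf_md_m\ge1$. If $d_n<1/2$ for some $n$, put $s=d_n$. Otherwise put $n=1$ and $s=1/2$. In both cases $d_n\ge s$ and $d_m\ge1-s$ for $m\ne n$, so
\[
\ell(P,y)\ge\psi_n(s)\ge L(P).
\]
If $s>0$, the first inequality is strict, because $d_m>1-s$ for large $m$. If $s=0$, the second is strict, because $\psi_n'(0)<0$. So $y$ is not a centroid. For $P=\mu$ all $p_n\le1/2$, whence $\psi_n(s)\ge\psi_n(1/2)=1/4$. With Corollary~\ref{cor:metric}, this gives $\Dm(\mu)=L(\mu)=1/4$.

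Suppose that $\nu$ minimizes $J_\beta$. Its Gibbs channel $\pi$ minimizes $I+\beta\Delta$, and each posterior $\pi^y$ charges every $e_n$. Fix a dense sequence $(z_i)$ in $c_0$. Since $y$ is not a centroid of $\pi^y$ and $\ell(\pi^y,\cdot)$ is continuous, there is a first index $i(y)$ with $\ell(\pi^y,z_{i(y)})<\ell(\pi^y,y)$. Replacing $Y$ by $z_{i(Y)}$ strictly lowers the distortion and does not raise the information, a contradiction.

The function $R_\mu$ is convex, nonincreasing, and bounded by the finite entropy of $\mu$. For $0<D<1/4$ it is positive at $D$ and vanishes beyond $1/4$, so it has a supporting line at $D$ of slope $-\beta<0$. An optimal channel at $D$ would minimize $I+\beta\Delta$, and its output law would minimize $J_\beta$, which is impossible. Finally, $R_\mu(1/4)=0$ by continuity, and an optimal channel there would provide a centroid of $\mu$.

\subsection{Example~\ref{ex:singular}}

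Write $\alpha_n=n/(n+1)$. If $P\ll\mu$ is a finite measure, its density can be approximated in $L^1(\mu)$ by functions of finitely many coordinates, so $\int x_n\,\D P\to0$. Hence $\sup_n\alpha_n|\int x_n\,\D P|$ is attained, and $P$ has a centroid. For every $\nu\in\pc(\Y)$, Jensen's inequality gives
\[
J_\beta(\nu)\ge-\log\int\Phi_\nu\,\D\mu=\beta-\log\int\cosh(\beta\alpha_n)\,\nu(\D n,\D\sigma)>\beta-\log\cosh\beta .
\]
The uniform law on $\{(n,1),(n,-1)\}$ has $J_\beta=\beta-\log\cosh(\beta\alpha_n)$, which converges to this lower bound. The infimum is therefore not attained.

\subsection{Example~\ref{ex:borel}}

Keep $\X,\Y,\mu,\rho$ from Example~\ref{ex:singular}. Let $[x]_k$ be the cylinder determined by the first $k$ coordinates of $x$. For $Q\in\pc(\X)$, put
\[
N_Q:=\Bigl\{x:\limsup_{k\to\infty}2^kQ([x]_k)=\infty\Bigr\}.
\]
The set $\{(x,Q):x\in N_Q\}$ is Borel, because each map $(x,Q)\mapsto Q([x]_k)$ is continuous. By the martingale form of the Lebesgue decomposition \cite[Section~4.3]{durrett}, $\mu(N_Q)=0$, and the restriction of $Q$ to $\X\setminus N_Q$ is its absolutely continuous part $Q_{\mathrm{ac}}$ with respect to $\mu$. On the Polish alphabet $\Y':=\Y\times\pc(\X)$, define the bounded Borel distortion
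\[
\rho'(x,(y,Q)):=\rho(x,y)\,\mathbf 1_{\{x\notin N_Q\}} .
\]
For every source $P$,
\[
\int\rho'(x,(y,Q))\,P(\D x)\ge\ell(P_{\mathrm{ac}},y),
\]
with equality when $Q=P$. If $y$ is a $\rho$-centroid of $P_{\mathrm{ac}}$, then $(y,P)$ is a $\rho'$-centroid of $P$. Since $\rho'$ is bounded, it satisfies (ZA).

For any $\nu'\in\pc(\Y')$, Fubini's theorem shows that $\rho'(x,(y,Q))=\rho(x,y)$ holds $\mu\otimes\nu'$-a.e. Thus the functional of $\rho'$ at $\nu'$ equals the functional of $\rho$ at the $\Y$-marginal of $\nu'$. By Example~\ref{ex:singular}, it has no minimizer. By Step~4 of Appendix~\ref{app:main}, the region of $\mu$ under $\rho'$ is not closed.

\subsection{Example~\ref{ex:unbounded}}

A finitely supported source has a letter of distortion $0$. For any other source, all letters $y\ge1$ have infinite distortion, so $0$ is a centroid. Let $X\sim\mu$, and let $\nu_N$ be the law of $\max(X,N)$. Then $\Phi_{\nu_N}(x)=1$ for $x\le N$, and $\Phi_{\nu_N}(x)=2^{1-x}$ for $x>N$. Hence
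\[
J_\beta(\nu_N)=\sum_{x>N}2^{-x}(x-1)\log2\longrightarrow0 .
\]
On the other hand, every $\nu$ satisfies $\Phi_\nu(x)\to e^{-\beta}\nu(\{0\})<1$ as $x\to\infty$, so $J_\beta(\nu)>0$.

\end{document}
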